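# Exact Second-order Optimality Conditions for an Optimal Control Problem with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minima in the $L^p$-norm of the control, $1<p<\infty$, for an optimal control problem with a free right endpoint and a mixed constraint whose defining map is invertible in the control. After this inversion, the data are assumed to be twice differentiable in the state and to satisfy continuity and growth conditions. Nothing is assumed about the structure of the reference control or the convexity of the constraint set. We obtain a second-order necessary condition which is exact: given the minimum principle, it determines the best constant of quadratic growth in a gauge of $L^1$ type, and its strict form is equivalent to such growth. It contains the theorem of Toan and Thuy and is strictly stronger already under their hypotheses.

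## 1. Introduction

The subject of this paper is the following problem. Among controls $u\in L^p([0,1],\mathbb R^m)$, $1<p<\infty$, and trajectories $x\in W^{1,1}([0,1],\mathbb R^n)$, minimize

$$J(x,u)=\phi(x(1))+\int_0^1L(t,x(t),u(t))\,dt \tag{1.1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t))\quad\text{a.e.},\qquad x(0)=x_0, \tag{1.2}$$

$$G(t,x(t),u(t))\in Q(t)\quad\text{a.e.} \tag{1.3}$$

Here $\phi\in C^2(\mathbb R^n)$, the maps $L,f,G$ take values in $\mathbb R,\mathbb R^n,\mathbb R^m$, and $Q(t)\subset\mathbb R^m$.

Toan and Thuy [19] treated the case

$$\phi=0,\quad f=A(t)x+B(t)u,\quad G=g(t,x)+bu,\quad b\in\mathbb R\setminus\{0\},\quad Q(t)=(-\infty,0]^m. \tag{1.4}$$

They proved that a local minimum has unique multipliers and that the Hessian of the Lagrangian is non-negative on the critical cone.

Necessary conditions for measurable controls are known under more general constraints [2, 7, 9, 14]. They also test the second variation on critical directions which are functions. Gabasov and Kirillova [8] and Lou [11] instead test it on controls which minimize the Hamiltonian exactly. Neither approach accounts for large variations on short sets where the Hamiltonian is only nearly minimal.

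Such variations are understood under structural assumptions. Osmolovskii [12, 13] gave a no-gap theory for mixed constraints and controls with finitely many jumps. Agrachev and Motta [1] recently treated finite concatenations of regular arcs. Measures are used as directions by Sarychev [18], Christof and Wachsmuth [6], and D. and G. Wachsmuth [20]. The abstract no-gap theorem of [6] requires weak\* semicontinuity of the Hessian and a non-degeneracy condition. The curvature terms in [6, 20] are computed for regular switching sets.

We give an exact second-order condition with none of these assumptions. The reference control may be unbounded, singular or chattering, and the Hamiltonian may have several minimizers. The condition is the non-negativity of certain accessory problems posed in a stretched time. The main step is an explicit change of time, depending only on the data and on a sequence of scales, under which one limit problem captures all variations at those scales. We deduce explicit criteria involving measures, one of which depends on $p$. When the variation of the velocity dominates the gauge, we also prove that quadratic growth in the uniform norm of the state is equivalent to quadratic growth in the gauge.

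Several ingredients are borrowed. Studying an exact growth constant is the approach of Levitin, Milyutin and Osmolovskii [10]. The increment formula of Lemma 4.1 is a version of those in [8, 11]. Stretching time comes from impulsive control [4]. Limits of convex integral functionals are computed through their conjugates in [3] and, for second-order conditions, in [20].

Section 2 contains the statements and Section 3 collects elementary tools. The accessory problems are constructed in Section 4, and the proofs are completed in Section 5. Section 6 presents three examples.

## 2. Statement of the main result

Let $q=p/(p-1)$ and $d=2n+1$. Measurability in several variables refers to the product of the Lebesgue $\sigma$-algebra in time and the Borel $\sigma$-algebra. The letter $C$ denotes a generic constant.

A couple $(x,u)$ is *admissible* if it satisfies (1.2)–(1.3) and $L(\cdot,x,u)$ is integrable. Fix an admissible couple $(\bar x,\bar u)$. It is *locally optimal* if it minimizes $J$ among the admissible couples for which $\|x-\bar x\|_\infty+\|u-\bar u\|_p$ is small. In the setting of [19], this is equivalent to the definition used there. A bar over a function means evaluation along the reference couple.

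The following assumptions are imposed for a.e. $t$ and all $x$ in a ball of fixed radius about $\bar x(t)$.

**(A1)** The map $G(t,x,\cdot)$ is a bijection of $\mathbb R^m$. Both $G$ and the inverse $G^{-1}$ are measurable in $t$ and Lipschitz in the other variables, uniformly in $t$. Moreover, $\bar G\in L^p$ and $Q$ has a measurable graph.

We take $v=G(t,x,u)-\bar G(t)$ as a new control and put

$$V(t)=Q(t)-\bar G(t),\qquad (F,\Lambda)(t,x,v)=(f,L)\big(t,x,G^{-1}(t,x,\bar G(t)+v)\big).$$

**(A2)** The maps $F,\Lambda$ are measurable and of class $C^2$ in $x$. The map $\Psi=(F,F_x,F_{xx},\Lambda_x,\Lambda_{xx})$ is continuous in $(x,v)$ at $(\bar x(t),0)$. For some $\varrho\in L^1$ and $1\le p_0<p$,

$$|\Psi(t,x,v)|\le\varrho(t)+C|v|^{p_0},\qquad|\Lambda(t,x,v)|\le\varrho(t)+C|v|^p\qquad(v\in V(t)).$$

Let $H=\Lambda+\psi(t)\cdot F$, where $\psi$ and the matrix functions $X,P$ solve

$$\begin{aligned}-\dot\psi&=\bar H_x,&\psi(1)&=\nabla\phi(\bar x(1)),\\ \dot X&=\bar F_xX,&X(0)&=I,\\ -\dot P&=\bar F_x^TP+P\bar F_x+\bar H_{xx},\quad&P(1)&=\nabla^2\phi(\bar x(1)).\end{aligned} \tag{2.1}$$

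Write $\Delta F(t,v)=F(t,\bar x(t),v)-F(t,\bar x(t),0)$, and likewise for other functions. Define

$$E=\Delta H,\qquad a=X^{-1}\Delta F,\qquad\beta=X^T(\Delta H_x+P\Delta F).$$

Fix a *gauge*, that is, a measurable function $r(t,v)$ with $C^{-1}r\le|v|+|a|+|\beta|\le Cr$ on the graph of $V$. If $a$ and $\beta$ are uniformly Lipschitz in $v$, one may take $r=|v|$. Put

$$w=(r,a,\beta)\in\mathbb R^d,\qquad\mathcal V=\{v\in L^p:v(t)\in V(t)\text{ a.e.}\},\qquad R(v)=\int_0^1r(t,v(t))\,dt.$$

By Lemma 4.1, each small $v\in\mathcal V$ determines an admissible couple $(x_v,u_v)$. Set

$$j(v)=J(x_v,u_v)-J(\bar x,\bar u),\qquad\gamma=\liminf_{v\in\mathcal V\setminus\{0\},\ \|v\|_p\to0}\frac{j(v)}{R(v)^2}.$$

Infima over empty sets are $+\infty$. The sign of $\gamma$ does not depend on the gauge.

For $\varepsilon>0$, $\kappa\ge0$ and $\zeta\in\mathbb R^d$, consider the second-order difference quotient

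$$h_{\varepsilon,\kappa}(t,\zeta)=\sup_{v\in V(t)}\Big\{\frac{\zeta\cdot w(t,v)}{\varepsilon}-\frac{E(t,v)}{\varepsilon^2}-\kappa|v|^p\Big\}\ge0.$$

A *scale* is a sequence of positive pairs $(\varepsilon_k,\kappa_k)$ with $\varepsilon_k\to0$ and $\kappa_k\to\infty$. For a given scale we write $h_k=h_{\varepsilon_k,\kappa_k}$.

**Definition 2.1.** Let $\mathcal H:[0,1]\times\mathbb R^d\to[0,\infty]$ be measurable, convex and lower semicontinuous in $\zeta$, with $\mathcal H(s,0)=0$. It is an *accessory Hamiltonian* if there are a scale and non-decreasing maps $\tau_k:[0,1]\to[0,1]$ such that

$$\int_{s_1}^{s_2}\mathcal H(s,\zeta)\,ds\le\liminf_{k\to\infty}\int_{\tau_k(s_1)}^{\tau_k(s_2)}h_k(t,\zeta)\,dt\qquad(s_1<s_2,\ \zeta\in\mathbb R^d). \tag{2.2}$$

Let $\mathcal H^*$ be the conjugate of $\mathcal H$ in $\zeta$. For $z=(z^r,z^a,z^\beta)\in L^1([0,1],\mathbb R^d)$, define

$$\rho(z)=\int_0^1z^r\,ds,\qquad\Omega(z)=\int_0^1z^\beta(s)\cdot\int_0^sz^a(s')\,ds'\,ds,$$

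$$\mathcal A_{\mathcal H}(z)=\int_0^1\mathcal H^*(s,z(s))\,ds+\Omega(z),\qquad\gamma(\mathcal H)=\inf_{\rho(z)>0}\frac{\mathcal A_{\mathcal H}(z)}{\rho(z)^2}.$$

The *canonical* accessory Hamiltonians are those obtained in Section 4 as weak limits of the $h_k$ after the explicit change of time (4.4).

**Theorem 2.2.** *Assume* (A1) *and* (A2).

(i) *If $(\bar x,\bar u)$ is locally optimal, then the following conditions hold.*

- (a) *Minimum condition: for a.e. $t$, $E(t,v)\ge0$ for all $v\in V(t)$.*
- (b) *Second-order condition: $\mathcal A_{\mathcal H}(z)\ge0$ for every accessory Hamiltonian $\mathcal H$ and every $z\in L^1$.*

(ii) *If* (a) *holds, then*

$$\gamma=\min_{\mathcal H}\gamma(\mathcal H),$$

*and the minimum is attained at a canonical Hamiltonian. Conditions* (a) *and* (b) *hold together if and only if $\gamma\ge0$.*

(iii) *One has $\gamma>0$ if and only if* (a) *holds and the inequality in* (b) *is strict whenever $z\ne0$. In this case there is $c>0$ such that, for all nearby admissible couples,*

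$$J(x,u)-J(\bar x,\bar u)\ge c\big(\|x-\bar x\|_\infty+\|u-\bar u\|_1\big)^2.$$

(iv) *Suppose that $r\le C|a|$ on the graph of $V$. Then $\gamma>0$ if and only if $J(x,u)-J(\bar x,\bar u)\ge c\|x-\bar x\|_\infty^2$ for some $c>0$ and all nearby admissible couples.*

By (ii), conditions (a) and (b) say precisely that $0$ is a local minimizer of $j+\eta R^2$ for every $\eta>0$. In this sense they cannot be strengthened at second order.

We first recover [19, Theorem 2.3]. Consider (1.4) under the following assumption.

**(S)** The matrices $A,B$ are bounded and measurable. The map $g$ is continuous and $C^2$ in $x$. The function $L$ is measurable in $t$ and $C^2$ in $(x,u)$, and $L(\cdot,0,0)\in L^1$. For $x$ in bounded sets, $g_x,g_{xx},L_{xx},L_{xu}$ are bounded and

$$|L_x|+|L_u|\le C(1+|u|^{p-1}),\qquad|L_{uu}|\le C(1+|u|^{p-2})\ \text{ if }p\ge2,\qquad L_{uu}=0\ \text{ if }p<2.$$

Hypotheses (H1)–(H3) of [19] imply (S). The conditions on $L_{uu}$ follow from the bound assumed there on its increments and the growth of $L_u$.

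**Corollary 2.3** (Toan and Thuy). *Assume* (1.4) *and* (S). *Then* (A1) *and* (A2) *hold. If* (a) *and* (b) *hold, then the unique solution $(\psi,\lambda)\in W^{1,q}\times L^q$ of*

$$-\dot\psi=\bar L_x+A^T\psi+\bar g_x^T\lambda,\qquad\psi(1)=0,\qquad\bar L_u+B^T\psi+b\lambda=0 \tag{2.3}$$

*satisfies $\lambda\ge0$, $\lambda\cdot\bar G=0$ and*

$$\int_0^1\big(\bar L_{xx}[x,x]+2\bar L_{xu}[x,u]+\bar L_{uu}[u,u]+\lambda\cdot\bar g_{xx}[x,x]\big)dt\ge0 \tag{2.4}$$

*for all critical directions. These are the $(x,u)\in W^{1,p}\times L^p$ with $\dot x=Ax+Bu$, $x(0)=0$, $\int_0^1(\bar L_x\cdot x+\bar L_u\cdot u)\,dt=0$, and $(\bar g_xx+bu)_i\le0$ wherever $\bar G_i=0$.*

The next two results evaluate the exact condition. In the first, a single accessory problem in the original time suffices.

**Corollary 2.4.** *Assume* (A1), (A2), (a), *and $|v|^p\le C(E+r)$ on the graph of $V$. Let $\mu\ne0$ be a finite atomless Borel measure on $[0,1]$. Let $h_0(t,\zeta)\ge0$ be finite, Borel, convex in $\zeta$ and $\mu$-integrable in $t$. Suppose that*

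$$\lim_{\varepsilon\downarrow0}\int_Ih_{\varepsilon,0}(t,\zeta)\,dt=\int_Ih_0(t,\zeta)\,d\mu(t)$$

*for all intervals $I$ and all $\zeta$. Then*

$$\gamma=\inf\frac{\int h_0^*(t,z(t))\,d\mu(t)+\iint_{t'<t}z^\beta(t)\cdot z^a(t')\,d\mu(t')\,d\mu(t)}{\big(\int z^r\,d\mu\big)^2},$$

*where $z\in L^1(\mu)$ and $\int z^r\,d\mu>0$.*

For the second, let $Q(t)=(-\infty,0]^m$ and let $F,\Lambda$ be affine in $v$. This is always so in [19] when $p<2$. Write

$$E=-\lambda(t)\cdot v,\qquad a=\mathsf a(t)v,\qquad\beta=\mathsf b(t)v.$$

Let $T_i$ be the support of the measure $|\bar G_i|\,dt$. For a sequence $\delta=(\delta_k)$ of positive numbers tending to zero, let $Y_i(\delta)$ be the set of points all of whose neighborhoods $O$ satisfy

$$\delta_k^{-q}\,\big|\{t\in O:\lambda_i(t)\le\delta_k\}\big|\to\infty.$$

Let $\mathcal C_p$ consist of the vector measures $\nu=\nu^+-\nu^-$, with finite $\nu_i^\pm\ge0$, such that $\operatorname{supp}\nu_i^+\subset T_i$ and $\operatorname{supp}\nu_i^-\subset Y_i(\delta)$ for some $\delta$ common to all $i$. Put $K(t,t')=\mathsf b(t)^T\mathsf a(t')$ for $t'\le t$, and $K(t,t')=K(t',t)^T$ otherwise.

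**Corollary 2.5.** *In this affine setting, assume* (A1) *and* (A2). *Suppose that $\mathsf a,\mathsf b$ are continuous and $\mathsf b(t)^T\mathsf a(t)$ is symmetric for all $t$. Then* (a) *is equivalent to $\lambda\ge0$ and $\lambda\cdot\bar G=0$ a.e. Given* (a), *condition* (b) *is equivalent to*

$$\mathcal Q(\nu):=\frac12\iint d\nu(t)^TK(t,t')\,d\nu(t')\ge0\qquad\text{for all }\nu\in\mathcal C_p.$$

*If* (a) *holds, $\bar G=0$, and $\mathcal Q>0$ on $\mathcal C_p\setminus\{0\}$, then $\gamma>0$.*

## 3. Basic definitions and preliminaries

We use three standard facts.

- The projection of a measurable subset of $[0,1]\times\mathbb R^l$ onto $[0,1]$ is measurable, and the subset has a measurable selection over its projection [5, Chapter III].
- The range of a finite atomless vector measure in $\mathbb R^l$ is convex (Lyapunov's theorem, [17, Theorem 5.5]).
- The conjugate of a measurable integrand which is lower semicontinuous in its second variable is measurable [16, Chapter 14].

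Choose $C_0\ge1$ such that $w$ takes its values in the closed convex cone

$$\mathcal K=\{z\in\mathbb R^d:|z|\le C_0z^r\}.$$

Write $\zeta\preceq\zeta'$ if $\zeta\cdot z\le\zeta'\cdot z$ for all $z\in\mathcal K$. With $\iota=(1,0,\dots,0)$, we have

$$|\zeta'-\zeta|\le\eta/C_0\quad\Longrightarrow\quad\zeta-\eta\iota\preceq\zeta'\preceq\zeta+\eta\iota. \tag{3.1}$$

Suppose that $z\in L^1$ takes values in $\mathcal K$ and vanishes outside consecutive intervals $I_1,\dots,I_N$. Put $Z_i=\int_{I_i}z$. Estimating the diagonal blocks of the double integral gives

$$\Big|\Omega(z)-\sum_{i'<i}Z_i^\beta\cdot Z_{i'}^a\Big|\le C_0^2\sum_i(Z_i^r)^2. \tag{3.2}$$

A *clock* is a function $\theta\in L^1$, bounded below by a positive constant, with $\int_0^1\theta=1$. Let $\tau$ be the inverse of $t\mapsto\int_0^t\theta$. For a function $y$ of time, put $\hat y=(y/\theta)\circ\tau$. A change of variables gives

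$$\int_{s_1}^{s_2}\hat y\,ds=\int_{\tau(s_1)}^{\tau(s_2)}y\,dt,\qquad\Omega(\hat z)=\Omega(z). \tag{3.3}$$

**Lemma 3.1.** *Let $W(t)\subset\mathbb R^l$ have a measurable graph and contain $0$. Let $\varphi$ be a real measurable function on this graph with $\varphi(t,0)=0$. Then $\varphi^\sharp(t)=\sup_{W(t)}\varphi(t,\cdot)$ is measurable. For every interval $I$, the integral $\int_I\varphi^\sharp$ is the supremum of $\int_I\varphi(t,y(t))\,dt$ over the measurable selections $y$ for which $y$ and $\varphi(\cdot,y)$ are bounded.*

*Proof.* Measurability follows by projection. Select $y_N(t)\in W(t)$ with

$$\varphi(t,y_N(t))\ge\max\{0,\min(\varphi^\sharp(t)-1/N,N)\}.$$

Replace $y_N$ by zero where $|y_N|+\varphi(\cdot,y_N)>M$. Letting $M\to\infty$ and then $N\to\infty$ proves one inequality. The other is obvious. $\square$

**Lemma 3.2.** *Let $D_k\subset\mathcal K\times[0,\infty)$ be nonempty convex sets which are stable under increasing the last coordinate. Put $\Phi_k(\zeta)=\sup_{(Z',e')\in D_k}(\zeta\cdot Z'-e')$. If $(Z,e)\in\mathbb R^d\times\mathbb R$ satisfies*

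$$\liminf_k\Phi_k(\zeta)\ge\zeta\cdot Z-e\qquad\text{for all }\zeta,$$

*then $\operatorname{dist}((Z,e),D_k)\to0$.*

*Proof.* Otherwise, along a subsequence, separation gives $\delta>0$ and unit vectors $(\zeta_k,\alpha_k)\to(\zeta,\alpha)$, with $\alpha_k\ge0$, such that

$$\zeta_k\cdot Z'-\alpha_ke'\le\zeta_k\cdot Z-\alpha_ke-\delta\qquad\text{on }D_k.$$

Fix $\eta>0$. For large $k$ we have $\zeta-\eta\iota\preceq\zeta_k$ and $\alpha_k\le\alpha+\eta$. Hence

$$(\alpha+\eta)\,\Phi_k\Big(\frac{\zeta-\eta\iota}{\alpha+\eta}\Big)\le\zeta_k\cdot Z-\alpha_ke-\delta.$$

The hypothesis now gives $\eta(Z^r+e)\ge\delta$, which is false for small $\eta$. $\square$

## 4. The optimal control problem as an accessory problem

We begin with the increment of the cost.

**Lemma 4.1.** *Every $v\in\mathcal V$ with small $L^p$-norm determines a unique admissible couple $(x_v,u_v)$ near $(\bar x,\bar u)$, and all nearby admissible couples arise in this way. As $\|v\|_p\to0$, we have $R(v)\to0$, $\|u_v-\bar u\|_p\to0$, and*

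$$\|x_v-\bar x\|_\infty+\|u_v-\bar u\|_1\le CR(v),$$

$$X(t)^{-1}(x_v(t)-\bar x(t))=\int_0^ta(t',v(t'))\,dt'+o(R(v))\quad\text{uniformly in }t, \tag{4.1}$$

$$j(v)=\int_0^1E(t,v(t))\,dt+\Omega\big(w(\cdot,v)\big)+o(R(v)^2). \tag{4.2}$$

*Proof.* A sequence tending to zero in $L^p$ has an a.e. convergent subsequence with an $L^p$ majorant. Thus (A2) and dominated convergence show that $\Psi(\cdot,x,v)\to\bar\Psi$ in $L^1$ as $\|x-\bar x\|_\infty+\|v\|_p\to0$. In particular, $R=R(v)\to0$.

Near $\bar x(t)$, the map $F(t,\cdot,v(t))$ has the integrable Lipschitz constant $\varrho+C|v|^{p_0}$. Carathéodory's theorem and Gronwall's inequality give a unique solution $x_v$, and $\xi=x_v-\bar x$ satisfies $\|\xi\|_\infty\le CR$. By (A1),

$$|u_v-\bar u|\le C(|\xi|+|v|),\qquad|G(t,x,u)-\bar G|\le C(|x-\bar x|+|u-\bar u|).$$

This proves the assertions preceding (4.1).

The convergence of $F_x$ gives $\dot\xi=\bar F_x\xi+\Delta F+\chi$ with $\|\chi\|_1=o(R)$. Variation of constants yields (4.1).

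Integration of $\psi\cdot\dot\xi$ by parts, followed by Taylor's formula in $x$, gives

$$\begin{aligned}j(v)&=\phi(x_v(1))-\phi(\bar x(1))-\psi(1)\cdot\xi(1)+\int_0^1\big(H(t,x_v,v)-\bar H-\bar H_x\cdot\xi\big)dt\\&=\tfrac12P(1)\xi(1)\cdot\xi(1)+\int_0^1\big(E+\Delta H_x\cdot\xi+\tfrac12\bar H_{xx}\xi\cdot\xi\big)dt+o(R^2).\end{aligned}$$

By (2.1), the derivative of $\frac12P\xi\cdot\xi$ is $-\frac12\bar H_{xx}\xi\cdot\xi+P\xi\cdot(\Delta F+\chi)$. Hence $j(v)=\int_0^1(E+\beta\cdot X^{-1}\xi)\,dt+o(R^2)$. Substituting (4.1) proves (4.2). $\square$

For the rest of this section, assume (a). Given a scale and $v\in\mathcal V$, put

$$z_k[v]=\varepsilon_k^{-1}w(\cdot,v),\qquad c_k[v]=\varepsilon_k^{-2}E(\cdot,v)+\kappa_k|v|^p\ge0.$$

These functions are integrable, and

$$h_k(\cdot,\zeta)\ge\big(\zeta\cdot z_k[v]-c_k[v]\big)_+. \tag{4.3}$$

The function $h_k(t,\cdot)$ is convex, non-decreasing for $\preceq$, and zero at the origin. Since $p_0<p$, it is bounded by $C(k,\zeta)(1+\varrho(t))$. It is therefore continuous in $\zeta$ and integrable in $t$.

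The next lemma realizes accessory directions by admissible controls.

**Lemma 4.2.** *Let $\mathcal H$ be an accessory Hamiltonian with scale $(\varepsilon_k,\kappa_k)$, and let $z\ne0$ satisfy $\mathcal A_{\mathcal H}(z)<\infty$. Then $z(s)\in\mathcal K$ a.e., so $\rho=\rho(z)>0$. For each $N$ there are $v_k\in\mathcal V$ with $\|v_k\|_p\to0$, $R(v_k)/\varepsilon_k\to\rho$, and*

$$\limsup_k\frac{j(v_k)}{\varepsilon_k^2}\le\mathcal A_{\mathcal H}(z)+\frac{2C_0^2\rho^2}N,$$

$$\liminf_k\frac{\|X^{-1}(x_{v_k}-\bar x)\|_\infty}{\varepsilon_k}\ge\max_s\Big|\int_0^sz^a\Big|-\frac{C_0\rho}N.$$

*In particular, $\gamma\le\gamma(\mathcal H)$ for every accessory Hamiltonian.*

*Proof.* For an interval $S=[s_1,s_2]$, put $I_k=[\tau_k(s_1),\tau_k(s_2)]$ and

$$D_k=\Big\{\Big(\int_{I_k}z_k[v],\,e'\Big):v\in\mathcal V,\ e'\ge\int_{I_k}c_k[v]\Big\}.$$

Two elements of $\mathcal V$ can be patched together along any measurable set, so $D_k$ is convex by Lyapunov's theorem. Lemma 3.1 gives $\Phi_k(\zeta)=\int_{I_k}h_k(t,\zeta)\,dt$.

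Let $Z=\int_Sz$ and $e=\int_S\mathcal H^*(s,z)$. Fenchel's inequality and (2.2) give $\liminf_k\Phi_k(\zeta)\ge\zeta\cdot Z-e$. By Lemma 3.2, there are $v_k\in\mathcal V$ with

$$\int_{I_k}z_k[v_k]\to Z,\qquad\limsup_k\int_{I_k}c_k[v_k]\le e.$$

In particular, $\int_Sz\in\mathcal K$ for every $S$, and hence $z\in\mathcal K$ a.e.

Divide $[0,1]$ into $N$ intervals on each of which $z^r$ has integral $\rho/N$. Perform the construction on each interval, concatenate the controls, and extend by zero. Then $\kappa_k\|v_k\|_p^p\le\int c_k[v_k]$ is bounded, so $\|v_k\|_p\to0$. Also $R(v_k)/\varepsilon_k\to\rho$.

The first estimate follows from (4.2) and from (3.2), applied to both $z$ and $z_k[v_k]$. The second follows from (4.1) at the images under $\tau_k$ of the division points. Letting $N\to\infty$ in the first estimate gives $\gamma\rho^2\le\mathcal A_{\mathcal H}(z)$. $\square$

For the opposite inequality we need a Hamiltonian which loses no information. We say that $\mathcal H$ *exhausts* a scale if it has the following property. Suppose that, along a subsequence, partitions $0=t_0^k\le\dots\le t_N^k=1$ and pairs $(Z_i,e_i)$ satisfy

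$$\liminf_k\int_{t_{i-1}^k}^{t_i^k}h_k(t,\zeta)\,dt\ge\zeta\cdot Z_i-e_i\qquad\text{for all }i,\zeta. \tag{E1}$$

Then there are $0\le s_0^l\le\dots\le s_N^l\le1$, $l\in\mathbb N$, such that

$$\liminf_l\int_{s_{i-1}^l}^{s_i^l}\mathcal H(s,\zeta)\,ds\ge\zeta\cdot Z_i-e_i\qquad\text{for all }i,\zeta. \tag{E2}$$

The masses of the measures $h_k(t,\zeta)\,dt$ may tend to infinity at different rates in different places. Normalizing them would erase the parts of bounded mass. We therefore build a clock from stopping times.

A *letter* is a pair $(\zeta,\alpha)\in\mathbb Q^d\times\mathbb Q_{>0}$, and a *word* is a finite string of letters. Set $T_k(\emptyset)=0$. If $\pi'$ is the word $\pi$ followed by $(\zeta,\alpha)$, let $T_k(\pi')$ be the least $T\in[T_k(\pi),1]$ such that

$$\int_{T_k(\pi)}^Th_k(t,\zeta)\,dt=\alpha.$$

If there is no such $T$, let $T_k(\pi')=1$. The function

$$\theta_{k,\pi'}=\alpha^{-1}h_k(\cdot,\zeta)\,\mathbf 1_{[T_k(\pi),T_k(\pi')]}$$

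has integral at most one. Enumerate the nonempty words as $\pi^1,\pi^2,\dots$ and define the clock

$$\theta_k=\frac1{N_k}\Big(1+\sum_{l\ge1}2^{-l}\theta_{k,\pi^l}\Big), \tag{4.4}$$

where $N_k\in[1,2]$ is the normalizing constant. Let $\tau_k$ and $\hat h_k$ correspond to this clock. For $M\in\mathbb N$, put

$$\hat h_k^M(s,\zeta)=\inf_{\zeta'}\{\hat h_k(s,\zeta')+M|\zeta-\zeta'|\}.$$

If $\hat h_k^M(\cdot,\zeta)\to\mathcal H^M(\cdot,\zeta)$ weakly\* in $L^\infty$ for all $M$ and $\zeta$, with $\mathcal H^M$ continuous in $\zeta$, we call $\mathcal H=\sup_M\mathcal H^M$ the *canonical Hamiltonian* of the scale.

**Theorem 4.3.** *Assume* (A1), (A2) *and* (a). *Every scale has a subsequence which has a canonical Hamiltonian. This Hamiltonian is accessory and exhausts the subsequence.*

*Proof.* The functions $\hat h_k^M(s,\cdot)$ are convex, $M$-Lipschitz and non-decreasing for $\preceq$. They increase with $M$ and satisfy

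$$0\le\hat h_k^M(s,\zeta)\le\min\{\hat h_k(s,\zeta),M|\zeta|\}.$$

A diagonal argument gives weak\* limits for all $M$ and all rational $\zeta$. Outside one null set, these limits inherit convexity, monotonicity and the Lipschitz bound on $\mathbb Q^d$. They extend to $\mathbb R^d$, and convergence then holds for every $\zeta$. Monotone convergence in $M$ and (3.3) give (2.2). Thus $\mathcal H$ is accessory and non-decreasing for $\preceq$.

By (3.1), for every $\eta>0$,

$$\hat h_k^M(s,\zeta+\eta\iota)\ge\min\{\hat h_k(s,\zeta),M\eta/C_0\}. \tag{4.5}$$

Now assume (E1). Let $\Gamma_l$ be finite sets increasing to $\mathbb Q^d$, and fix $l$. For each $i$ and each $\zeta\in\Gamma_l$ with $\zeta\cdot Z_i-e_i>0$, choose a positive rational $\alpha_{i,\zeta}$ such that

$$\zeta\cdot Z_i-e_i-1/l\le\alpha_{i,\zeta}<\zeta\cdot Z_i-e_i.$$

We construct words $\pi_0=\emptyset,\pi_1,\dots,\pi_N$, independent of $k$, with $T_k(\pi_i)\le t_i^k$ along a subsequence. Suppose that $\pi_{i-1}$ is known, and append to it any one of the letters $(\zeta,\alpha_{i,\zeta})$. Since $T_k(\pi_{i-1})\le t_{i-1}^k$, (E1) shows that for large $k$ the integral reaches $\alpha_{i,\zeta}$ no later than $t_i^k$. Along a further subsequence, the same letter gives the largest of these finitely many stopping times for every $k$. Append this letter to obtain $\pi_i$. If there are no letters for the index $i$, put $\pi_i=\pi_{i-1}$.

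Passing to another subsequence, we may assume that $\sigma_i^k=\tau_k^{-1}(T_k(\pi_i))$ converges to a number $s_i^l$. For each chosen letter $(\zeta,\alpha_{i,\zeta})$, the interval $[\sigma_{i-1}^k,\sigma_i^k]$ contains the preimage under $\tau_k$ of its stopping interval. On that preimage, $\hat h_k(\cdot,\zeta)$ has integral $\alpha_{i,\zeta}$. By (4.4), it is also bounded there by a constant independent of $k$. For sufficiently large $M$, (4.5) therefore gives

$$\int_{\sigma_{i-1}^k}^{\sigma_i^k}\hat h_k^M(s,\zeta+\iota/l)\,ds\ge\alpha_{i,\zeta}.$$

The integrands are uniformly bounded, so we can let $k\to\infty$ and obtain

$$\int_{s_{i-1}^l}^{s_i^l}\mathcal H(s,\zeta+\iota/l)\,ds\ge\zeta\cdot Z_i-e_i-1/l\qquad(\zeta\in\Gamma_l). \tag{4.6}$$

This inequality is trivial when $\zeta\cdot Z_i-e_i\le0$.

Finally, let $\zeta\in\mathbb R^d$ and $\eta>0$. Choose a rational $\zeta'$ within $\eta/C_0$ of $\zeta-2\eta\iota$. For large $l$ we have $\zeta'\in\Gamma_l$ and $\zeta'+\iota/l\preceq\zeta$. By (4.6), the left side of (E2) is at least $\zeta'\cdot Z_i-e_i$. Letting $\eta\to0$ proves (E2). $\square$

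## 5. Proof of the main result

Suppose that (a) holds and $\gamma<\infty$. By (4.2), $\gamma\ge-C_0^2$. Choose nonzero $v_k\in\mathcal V$ with $\|v_k\|_p\to0$ and $j(v_k)/R(v_k)^2\to\gamma$. We call this a *minimizing sequence*, and attach to it

$$\varepsilon_k=R(v_k),\qquad\kappa_k=\|v_k\|_p^{-p/2},\qquad z_k=z_k[v_k],\qquad c_k=c_k[v_k].$$

Since $\kappa_k\|v_k\|_p^p\to0$, formula (4.2) gives

$$\rho(z_k)=1,\qquad\int_0^1c_k\,dt+\Omega(z_k)\to\gamma. \tag{5.1}$$

In particular, $\int c_k$ is bounded.

**Lemma 5.1.** *If an accessory Hamiltonian $\mathcal H$ exhausts the scale of a minimizing sequence, then $\gamma(\mathcal H)=\gamma$.*

*Proof.* Fix $N$ and choose a partition $(t_i^k)$ such that $z_k^r$ has integral $1/N$ on each interval. Along a subsequence, the integrals of $z_k$ and $c_k$ over the $i$th interval converge to some $Z_i$ and $e_i$. By (3.2) and (5.1),

$$\sum_ie_i+\sum_{i'<i}Z_i^\beta\cdot Z_{i'}^a\le\gamma+C_0^2/N. \tag{5.2}$$

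Inequality (4.3) gives (E1). Hence (E2) holds on suitable intervals $S_i^l=[s_{i-1}^l,s_i^l]$.

For fixed $i$, consider the convex sets

$$D_l=\Big\{\Big(\int_{S_i^l}y,\,e'\Big):y\in L^1(S_i^l,\mathbb R^d),\ \int_{S_i^l}\mathcal H^*(s,y)\le e'<\infty\Big\}.$$

They lie in $\mathcal K\times[0,\infty)$, by Lemma 4.2 applied to $y$ extended by zero. Lemma 3.1 and $\mathcal H^{**}=\mathcal H$ give $\Phi_l(\zeta)=\int_{S_i^l}\mathcal H(s,\zeta)\,ds$. By Lemma 3.2, there are functions $y_l$, vanishing outside $\bigcup_iS_i^l$, such that

$$\int_{S_i^l}y_l\to Z_i,\qquad\limsup_l\int_{S_i^l}\mathcal H^*(s,y_l)\le e_i\qquad(1\le i\le N).$$

Thus $\rho(y_l)\to1$. Since $\mathcal H^*(s,0)=0$, (3.2) and (5.2) give $\limsup_l\mathcal A_{\mathcal H}(y_l)\le\gamma+2C_0^2/N$. Letting $N\to\infty$ yields $\gamma(\mathcal H)\le\gamma$. The reverse inequality is in Lemma 4.2. $\square$

*Proof of Theorem 2.2.* **Parts (i) and (ii).** Suppose that (a) fails. By Lemma 3.1, there are a bounded $v\in\mathcal V$, a number $N$ and a set $S$ of positive measure on which $E(t,v(t))\le-1/N$ and $r(t,v(t))\le N$. For $S'\subset S$ of small positive measure, (4.2) gives

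$$j(v\mathbf 1_{S'})\le-|S'|/N+O(|S'|^2),\qquad0<R(v\mathbf 1_{S'})\le N|S'|.$$

Hence $\gamma=-\infty$.

Now suppose that (a) holds. Lemma 4.2 gives $\gamma\le\gamma(\mathcal H)$ for all $\mathcal H$. If $\gamma=\infty$, equality holds for every canonical Hamiltonian. Otherwise, apply Theorem 4.3 to the scale of a minimizing sequence and use Lemma 5.1. This proves the formula in (ii).

By Lemma 4.2, every nonzero $z$ with $\mathcal A_{\mathcal H}(z)<\infty$ has $\rho(z)>0$. Therefore (a) and (b) together are equivalent to $\gamma\ge0$. Local optimality implies $\gamma\ge0$, which proves (i).

**Part (iii).** If $\gamma>0$, then (a) holds, and strict positivity follows from Lemma 4.2. The growth estimate follows from Lemma 4.1.

For the converse we may assume that $\gamma<\infty$. Take a minimizing sequence and use the clocks proportional to $1+z_k^r+c_k$. Then $\hat z_k$ and $\hat c_k$ are bounded in $L^\infty$. Along a subsequence they converge weakly\* to some $z$ and $e\ge0$. Put

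$$\mathcal H(s,\zeta)=(\zeta\cdot z(s)-e(s))_+.$$

By (4.3), (3.3) and weak lower semicontinuity of convex integrals, $\mathcal H$ is accessory. Moreover, $\mathcal H^*(s,z(s))\le e(s)$. The primitives of $\hat z_k$ converge uniformly, so $\Omega(z_k)=\Omega(\hat z_k)\to\Omega(z)$. Now (5.1) gives $\rho(z)=1$ and $0<\mathcal A_{\mathcal H}(z)\le\gamma$.

**Part (iv).** One implication is contained in (iii). Suppose that $j(v)\ge c\|x_v-\bar x\|_\infty^2$ near zero. Then (a) holds and $\gamma\ge0$. The two estimates of Lemma 4.2 give a constant $c'>0$ such that

$$\mathcal A_{\mathcal H}(z)\ge c'\max_s\Big|\int_0^sz^a\Big|^2\qquad\text{for all accessory }\mathcal H\text{ and all }z. \tag{5.3}$$

Assume that $\gamma=0$, and take a minimizing sequence. The growth condition and (4.1) show that $\int_0^tz_k^a\to0$ uniformly. Hence $\Omega(z_k)\to0$, and (5.1) gives $\int c_k\to0$. Since $r\le C|a|$, along a subsequence one fixed coordinate of $z_k^a$ has $L^1$-norm bounded away from zero.

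Use the clocks from part (iii). Split $\hat z_k$ into its restriction to the set where this coordinate is non-negative and its restriction to the complement. Along a subsequence, the two parts converge weakly\* to functions $z_+$ and $z_-$ with

$$z_+^a+z_-^a=0,\qquad z_+^a\not\equiv0.$$

By (4.3), $\int c_k\to0$ and weak lower semicontinuity,

$$\mathcal H(s,\zeta)=\max\{0,\ \zeta\cdot z_+(s),\ \zeta\cdot z_-(s)\}$$

is accessory. It satisfies $\mathcal H^*(s,z_\pm(s))=0$.

Choose a Lebesgue point $s_0\in(0,1)$ of $(z_+,z_-)$ with $a_0=z_+^a(s_0)\ne0$. Let $y$ equal $z_+$ on $(s_0-\eta,s_0)$, $z_-$ on $(s_0,s_0+\eta)$, and zero elsewhere. Define $y'$ by exchanging $z_+$ and $z_-$. With $\beta_0=z_+^\beta(s_0)+z_-^\beta(s_0)$, we get

$$\mathcal A_{\mathcal H}(y)=\tfrac12\eta^2\beta_0\cdot a_0+o(\eta^2),\qquad\mathcal A_{\mathcal H}(y')=-\tfrac12\eta^2\beta_0\cdot a_0+o(\eta^2).$$

Their sum is $o(\eta^2)$. By (5.3), each is at least $c'\eta^2|a_0|^2+o(\eta^2)$. This contradiction proves that $\gamma>0$. $\square$

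*Proof of Corollary 2.3.* Here $u=\bar u+b^{-1}(v-g(t,x)+\bar g)$. The chain rule and (S) give (A1) and (A2) with $p_0=\max\{1,p-1\}$.

Eliminating $\lambda=-b^{-1}(\bar L_u+B^T\psi)$ turns (2.3) into the first equation of (2.1). This gives existence, uniqueness and the stated integrability. Since $E_v(t,0)=-\lambda(t)$, condition (a) implies $\lambda\ge0$ and $\lambda\cdot\bar G=0$.

If $\dot x=Ax+Bu$ and $x(0)=0$, then (2.3) gives

$$\int_0^1\big(\bar L_x\cdot x+\bar L_u\cdot u+\lambda\cdot(\bar g_xx+bu)\big)dt=-\int_0^1\frac d{dt}(\psi\cdot x)\,dt=0. \tag{5.4}$$

For a critical direction put $v=\bar g_xx+bu$. Then $\lambda\cdot v\le0$, so (5.4) forces $\lambda\cdot v=0$ a.e.

The pair $(x,u)\in W^{1,p}\times L^p$ depends linearly and continuously on $v\in L^p$, and the form (2.4) is continuous by (S). The sets

$$S_N=\{t:|v|+|\bar u|\le N,\ \bar G+v/N\le0\}$$

increase to a set of full measure. We may therefore replace $v$ by $v\mathbf 1_{S_N}$.

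Then $\varepsilon v\in\mathcal V$ for small $\varepsilon>0$, and $R(\varepsilon v)=O(\varepsilon)$. Gronwall's inequality gives $(x_{\varepsilon v},u_{\varepsilon v})=(\bar x,\bar u)+\varepsilon(x,u)+o(\varepsilon)$ in $L^\infty$. Since $\lambda\cdot v=0$, the number $j(\varepsilon v)$ is the increment of $\int(L+\lambda\cdot G)\,dt$. Its linear part vanishes by (5.4). By Taylor's formula and dominated convergence, $2j(\varepsilon v)/\varepsilon^2$ tends to the left side of (2.4). This limit is non-negative because $\gamma\ge0$. $\square$

*Proof of Corollary 2.4.* Rescaling $\mu$ and $h_0$, we may assume that $\mu[0,1]=1$. The map $\tau(s)=\min\{t:\mu[0,t]=s\}$ is increasing and identifies Lebesgue measure with $\mu$, up to null sets. Put $\mathcal H(s,\zeta)=h_0(\tau(s),\zeta)$. The asserted infimum is then $\gamma(\mathcal H)$.

Take a scale with $\kappa_k=\varepsilon_k^{-1/2}$. For $\eta>0$ and large $k$, the assumed coercivity gives $\kappa_k|v|^p\le\eta(\varepsilon_k^{-2}E+\varepsilon_k^{-1}r)$. Hence

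$$h_k(t,\zeta)\ge(1+\eta)\,h_{\varepsilon_k,0}\Big(t,\frac{\zeta-\eta\iota}{1+\eta}\Big).$$

Integrate, let $k\to\infty$, and then let $\eta\to0$. The finite convex function $\zeta\mapsto\int_Ih_0(t,\zeta)\,d\mu$ is continuous, so (2.2) holds with $\tau_k=\tau$.

Now consider any scale for which (E1) holds. We may assume that $t_i^k\to t_i$. Since $h_k\le h_{\varepsilon_k,0}$ and $\mu$ has no atoms,

$$\zeta\cdot Z_i-e_i\le\int_{[t_{i-1},t_i]}h_0(t,\zeta)\,d\mu.$$

This is (E2) with $s_i^l=\mu[0,t_i]$. Thus $\mathcal H$ exhausts every scale, and Lemmas 4.2 and 5.1 give $\gamma=\gamma(\mathcal H)$. $\square$

*Proof of Corollary 2.5.* The assertion about (a) follows from $V(t)=\{v:v\le-\bar G(t)\}$. Under (a), we have $E=\sum_i\lambda_i|v_i|$ on $V(t)$. Take $r=\sum_i|v_i|$. The kernel $K$ is continuous, so $\mathcal Q$ is sequentially weak\* continuous. Also $\Omega(w(\cdot,v))=\mathcal Q(v\,dt)$.

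Suppose that $\gamma\ge0$, and let $\nu\in\mathcal C_p$. By weak\* approximation, we may assume that $\nu^\pm$ have finite support. Choose a small neighborhood $O$ of each atom. For an atom of $\nu_i^-$, put $S_k=\{t\in O:\lambda_i(t)\le\delta_k\}$. Choose $\varepsilon_k\to0$ with $\varepsilon_k/\delta_k\to\infty$ so slowly that $|S_k|/\varepsilon_k^q\to\infty$ for all these atoms.

To an atom of mass $\alpha$ of $\nu_i^-$ or $\nu_i^+$ assign, respectively, the function

$$-\alpha\varepsilon_k\frac{\mathbf 1_{S_k}}{|S_k|}\qquad\text{or}\qquad\alpha\varepsilon_k\frac{|\bar G_i|\mathbf 1_O}{\int_O|\bar G_i|}.$$

Let the $i$th component of $v_k$ be the sum of these functions. Then $v_k\in\mathcal V$ for large $k$, and

$$\|v_k\|_p\to0,\qquad R(v_k)=O(\varepsilon_k),\qquad\int_0^1E(t,v_k)\,dt=O(\delta_k\varepsilon_k)=o(\varepsilon_k^2).$$

By (4.2), $\mathcal Q$ is non-negative at every weak\* cluster point of $v_k\,dt/\varepsilon_k$. Shrinking the neighborhoods gives $\mathcal Q(\nu)\ge0$.

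For the remaining assertions, assume (a) and $\gamma<\infty$, and take a minimizing sequence. Along a subsequence, the positive and negative parts of $v_k\,dt/\varepsilon_k$ converge to measures $\nu^\pm$ of combined mass one. By (5.1), $\nu=\nu^+-\nu^-$ satisfies $\mathcal Q(\nu)\le\gamma$. Since $v_{k,i}\le|\bar G_i|$, we have $\operatorname{supp}\nu_i^+\subset T_i$.

Choose $M_k\to\infty$ with $M_k(\varepsilon_k+\|v_k\|_p)\to0$, and put $\delta_k=M_k\varepsilon_k$. Since $\int E(t,v_k)\,dt\le C\varepsilon_k^2$, the integral of $|v_{k,i}|$ over $\{\lambda_i>\delta_k\}$ is $o(\varepsilon_k)$. If $O$ is open and $\nu_i^-(O)>0$, then, with $S_k$ as above and $k$ large,

$$\tfrac12\nu_i^-(O)\,\varepsilon_k\le\int_{S_k}|v_{k,i}|\,dt\le|S_k|^{1/q}\|v_k\|_p.$$

Hence $|S_k|/\delta_k^q\to\infty$, and so $\nu\in\mathcal C_p$. Thus non-negativity of $\mathcal Q$ on $\mathcal C_p$ implies $\gamma\ge0$. If $\bar G=0$, then $\nu^+=0$ and $\nu\ne0$, which proves the last assertion. $\square$

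## 6. Some examples

In all three examples, $\dot x=u\le0$, $x(0)=0$, $G=u$, $r=\sum_i|v_i|$ and $(\bar x,\bar u)=(0,0)$.

**Example 6.1.** Let $n=m=1$, $0<\alpha<1$ and

$$J=\int_0^1(-t^\alpha u-x^2)\,dt.$$

Then $(0,0)$ is locally optimal if and only if $p\ge1/(1-\alpha)$.

Indeed, $\lambda=t^\alpha$, $\mathsf a=1$, $\mathsf b=-2(1-t)$ and $|\{\lambda\le\delta\}|=\delta^{1/\alpha}$ for $\delta\le1$. If $p\ge1/(1-\alpha)$, then $1/\alpha\ge q$ and $\mathcal C_p=\{0\}$. Otherwise $\mathcal C_p$ contains the negative unit mass at zero, where $\mathcal Q=-1$. Corollary 2.5 proves the claim.

The hypotheses of [19] hold for every $p$. So do its conclusions, because the critical cone is $\{0\}$. Moreover, taking $p$ large shows that $(0,0)$ is optimal against all uniformly bounded sequences of controls tending to zero in $L^1$. Thus no condition which is necessary for a weak or a Pontryagin minimum can reject it. Condition (b) rejects it for exactly those $p$ for which it is not locally optimal.

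**Example 6.2.** This example shows why time must be stretched. Let $n=m=2$ and

$$J=\tfrac18(x_1(1)+x_2(1))^2-\int_0^1(\lambda_1u_1+\lambda_2u_2+x_1u_2)\,dt.$$

Put $\sigma(t)=\frac12-t$ for $t\le\frac12$, and $\sigma(t)=1$ otherwise.

First take $\lambda_1(t)=\sigma(t)$ and $\lambda_2(t)=\sigma(1-t)$. Here $w$ does not depend on $t$. Choose $\kappa_k=\varepsilon_k^{-1/2}$ and $\tau_k(s)=\frac12+\varepsilon_k(s-\frac12)$. Test the supremum defining $h_k$ with $v(s)=(-4,0)$ for $s<\frac12$ and $v(s)=(0,-4)$ for $s>\frac12$. This shows that

$$\mathcal H(s,\zeta)=\big(\zeta\cdot w(v(s))-4|s-\tfrac12|\big)_+$$

is accessory. For $z=w(v(\cdot))$ we have $\int\mathcal H^*(s,z)\,ds\le1$ and $\Omega(z)=-2$. Hence $(0,0)$ is not locally optimal.

Now exchange $\lambda_1$ and $\lambda_2$. If $t'<t$, then $t'<\frac12$ or $t>\frac12$, so $\lambda_1(t')=1$ or $\lambda_2(t)=1$. Consequently $\int x_1u_2\,dt\le R(u)\int E\,dt$, and $J\ge\frac18R(u)^2$ whenever $R(u)\le1$.

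The two problems have the same $\mathsf a$, $\mathsf b$ and $\mathcal C_p$. What separates them is the order in which two impulses can occur at $t=\frac12$. In particular, the symmetry assumption in Corollary 2.5 cannot be omitted.

**Example 6.3.** The exact second variation may contain a singular continuous term, even at a constant control satisfying the strong Legendre condition. Let $\sigma\ge0$ be continuous. Suppose that there is a finite atomless measure $\ell\ne0$ such that, for every interval $I$,

$$\varepsilon^{-1}|\{t\in I:\sigma(t)\le\varepsilon\}|\to\ell(I)\qquad(\varepsilon\downarrow0).$$

The absolute value of almost every Brownian path has this property [15, Chapter VI]. The measure $\ell$ is carried by the Lebesgue-null set $\{\sigma=0\}$. Take $n=m=1$, $p=4$, $\omega>0$ and

$$J=\int_0^1\Big(u^2(1+u)^2+\sigma(t)u^2-\frac\omega2x^2\Big)dt.$$

Here $P=-\omega(1-t)$ and $\zeta\cdot w=|v|\,\xi(t)$, where $\xi(t)=\zeta\cdot(1,-1,-P(t))$. Thus

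$$h_{\varepsilon,0}(t,\zeta)=\varepsilon^{-2}\sup_{y\ge0}\{\varepsilon\xi y-y^2((1-y)^2+\sigma)\}.$$

The contribution of $y\le\frac12$ tends uniformly to $\xi_+^2/(4+4\sigma)$. A value $y\ge\frac12$ contributes only if $\sigma=O(\varepsilon)$ and $y=1+O(\sqrt\varepsilon)$. The corresponding set of times has measure $O(\varepsilon)$. Therefore

$$h_{\varepsilon,0}=\frac{\xi_+^2}{4+4\sigma}+\frac{(\varepsilon\xi-\sigma)_+}{\varepsilon^2}+o(1)\qquad\text{in }L^1.$$

For constant $\xi>0$, the integral of the second term over $I$ is

$$\int_0^\xi\varepsilon^{-1}|\{t\in I:\sigma\le\varepsilon y\}|\,dy\to\tfrac12\xi^2\ell(I).$$

Continuous $\xi$ are handled by comparison with step functions. Hence Corollary 2.4 applies with

$$h_0=\tfrac12\xi_+^2,\qquad\mu=\mu_0+\ell,\qquad d\mu_0=\frac{dt}{2+2\sigma}.$$

After an integration by parts, condition (b) becomes

$$\int y^2\,d\mu\ge\omega\int_0^1\Big(\int_0^ty\,d\mu\Big)^2dt\qquad(0\le y\in L^2(\mu)).$$

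Let $\omega(\mu)$ be the best constant. It is the reciprocal of the norm of the integral operator on $L^2(0,1)$ with kernel $\mu[0,\min(t,t')]$. The couple $(0,0)$ is locally optimal for $\omega<\omega(\mu)$, and is not locally optimal for $\omega>\omega(\mu)$.

The classical condition (2.4) only requires $\omega\le\omega(\mu_0)$. The leading eigenfunction for $\mu_0$ is positive, and adding $\ell$ increases the kernel on a set of positive measure. Thus $\omega(\mu)<\omega(\mu_0)$.

## 7. Conclusions

Under (A1) and (A2), the accessory problems determine the exact second-order growth constant at any admissible couple satisfying the minimum condition. This gives a necessary condition stronger than that of [19], whose strict form characterizes quadratic growth in the gauge $R$. In general the accessory problems depend on a sequence of scales, and Corollaries 2.4 and 2.5 describe two cases where the condition can be written directly. The results do not decide optimality when $\gamma=0$. They also do not cover terminal constraints, pure state constraints, or constraint maps which are not invertible in the control.
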